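# Kernel Invariance in Trained MLPs of Nearly Minimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** For deep networks with standard initialization, proofs that training fits the data and leaves the kernel unchanged need a layer at least as wide as the training set. We show that width $\sqrt P\,\mathrm{polylog}\,P$ suffices for $P$ points, which is optimal up to logarithmic factors. We treat MLPs of any fixed depth with analytic activations, Gaussian mixture inputs and arbitrary labels, and train every layer by spectral descent (the Muon update). The network fits the data while each weight matrix moves by a vanishing fraction of its operator norm, so all layer-wise kernels and weight spectra keep their IID limits. Gradient flow can lose this control of the weights as soon as $P$ reaches the width.

## 1 Introduction

Networks in use have far more training points than neurons in a layer, while most of the theory of trained deep networks assumes the opposite. Tsuchida et al. (2018) observed that layer-wise kernels can survive training in a network of width 3072 on CIFAR-10, and that this depends on the optimizer. They used exchangeability to analyze the kernel averaged over an ensemble of networks. Agreement of a single network with the ensemble was left as a hypothesis, and the spectra of trained weights as future work.

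Kernel invariance is now well understood for very wide networks (Jacot et al., 2018). Convergence proofs for deep networks first needed width polynomial in the sample size $P$ (Du et al., 2019; Allen-Zhu et al., 2019), and later one layer of width at least $P$ (Nguyen and Mondelli, 2020; Nguyen, 2021). Wang et al. (2023) proved spectral invariance for two-layer networks of width proportional to $P$. Outside the kernel regime, Chen et al. (2025) work at infinite width, and Wang (2026) obtains approximate stationarity rather than a fit.

Counting parameters suggests that width about $\sqrt P$ should be enough. Interpolating networks with nearly the minimal number of parameters exist (Vershynin, 2020), and the two-layer case has received much attention (Oymak and Soltanolkotabi, 2020; Daniely, 2020; Montanari and Zhong, 2022). The closest work is that of Bombari et al. (2022), who bound the smallest eigenvalue of the tangent kernel of a deep network of this size *at initialization*. Their convergence theorem uses a modified initialization, with paired neurons and output weights of polynomially large variance, which enforces lazy training in the sense of Chizat et al. (2019).

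We prove convergence and kernel invariance at this size from the standard IID initialization. For width $n$ and $P\le n^2/\mathrm{polylog}\,n$, we bound the gradient from below *throughout* an operator-norm ball of radius $1/\mathrm{polylog}\,n$, for all residuals at once (Theorem 7). The network is not linearized at any point of the proof. It follows that spectral descent fits arbitrary labels after a relative displacement of $(\sqrt P/n)\,\mathrm{polylog}\,n$ (Theorem 9), and that the ergodic hypothesis holds for the trained network (Proposition 10). To our knowledge, this is the first convergence theorem for deep networks of nearly minimal size with standard initialization and all layers trained.

The theorem does not cover ReLU, SGD or Adam. It fits every point under the exponential and cosh losses, and gives vanishing average error under the square and logistic losses.

## 2 Background

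### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $s_m$ for the $m$th largest singular value. The input and all $L\ge1$ hidden layers have the same even width $n$, and $\lambda=\log n$. The network is
$$u^{(0)}=x,\qquad h^{(l)}=W^{(l)}u^{(l-1)},\qquad u^{(l)}=n^{-1/2}\sigma(h^{(l)}),\qquad f=a\cdot u^{(L)} .$$
We regard $a$ as a $1\times n$ matrix $W^{(L+1)}$ and collect the weights in $\theta$. The initial point $\theta_0$ has IID $\mathcal N(0,1)$ entries, so the matrices $W^{(l)}/\sqrt n$ are the usual weights of variance $1/n$. Put
$$\|\theta\|=n^{-1/2}\max_l\|W^{(l)}\|_{\rm op},\qquad \mathbb B(\rho)=\{\theta:\|\theta-\theta_0\|\le\rho\}.$$
Two assumptions are in force throughout.

**Hypothesis 1.** *The activation $\sigma$ is not affine, and it extends holomorphically to a strip around $\mathbb R$ on which $\sigma'$ is bounded.*

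Examples are tanh, sigmoid, erf, softplus, GELU and SiLU. By Cauchy's estimates, the higher derivatives are bounded on a narrower strip.

**Hypothesis 2.** *There are $P$ inputs $x_\mu=\bar x_\mu+\tau\xi_\mu/\sqrt n$, with $n\le P\le n^2$. Here $\tau>0$ is fixed, and the $\xi_\mu$ are standard Gaussian vectors independent of each other and of $\theta_0$. The deterministic centers satisfy $|\bar x_\mu|\le1$ and take at most $\sqrt n$ distinct values.*

A subscript $\mu$ denotes evaluation at $x_\mu$. Constants $c,C>0$ depend only on $\sigma,L,\tau$ and the momentum parameter below, and $n$ is always large. "With high probability" means with probability tending to one.

For $\|\theta\|,\|\theta'\|\le4$ and $|x|\le C$, induction over the layers gives
$$|u^{(l)}|\le C,\qquad n^{-1/2}|h^{(l)}(\theta)-h^{(l)}(\theta')|+|u^{(l)}(\theta)-u^{(l)}(\theta')|\le C\|\theta-\theta'\|. \tag{1}$$
The gradient in the last hidden layer is
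$$\nabla_{W^{(L)}}f_\mu=g_\mu\,(u_\mu^{(L-1)})^{T},\qquad g_\mu=n^{-1/2}a\odot\sigma'(h^{(L)}_\mu). \tag{2}$$

### 2.2 Spectral descent

Let $E(\theta)=\sum_\mu E_\mu(f_\mu)$ be the cost. For a matrix with reduced singular value decomposition $USV^T$, let $\operatorname{polar}(USV^T)=UV^T$. Spectral descent with step size $\eta$ and fixed momentum $\beta\in[0,1)$ updates every layer by
$$W^{(l)}_{t+1}=W^{(l)}_t-\eta\sqrt n\,\operatorname{polar}\Big(\sum_{s\le t}\beta^{t-s}\nabla_{W^{(l)}}E(\theta_s)\Big). \tag{3}$$
The method goes back to Carlson et al. (2015). In the form (3) it is full-batch Muon with exact orthogonalization (Jordan et al., 2024; Bernstein and Newhouse, 2024). Note that $\|\theta_t-\theta_0\|\le\eta t$.

### 2.3 Exchangeability and layer-wise kernels

Let $W_i^{(l)}$ be the $i$th row of $W^{(l)}$. For inputs $x,x'$ to layer $l$, the layer-wise kernel of a single network is
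$$K^{(l)}(x,x')=\frac1n\sum_i\sigma(W^{(l)}_i\cdot x)\,\sigma(W^{(l)}_i\cdot x').$$
At initialization it converges to $K_\sigma(x,x')=\mathbb E\,\sigma(w\cdot x)\sigma(w\cdot x')$, where $w$ is standard Gaussian.

The update (3) commutes with permutations of hidden neurons, so these neurons stay exchangeable (Tsuchida et al., 2018). Thus $\mathbb EK^{(l)}$ equals the average for one fixed neuron over an ensemble of trained networks. The ergodic hypothesis asks that $K^{(l)}$ approach this ensemble average.

### 2.4 Polynomial maps

A system of $j$ polynomial equations of degree at most $d$ in $j$ real unknowns has at most $d^j$ solutions with nonzero Jacobian (Bézout's bound; see Bochnak et al., 1998). Let $\varphi$ be the standard Gaussian density on $\mathbb R^N$, let $Q:\mathbb R^N\to\mathbb R^j$ be polynomial of degree at most $d$, and let $J$ be a set of $j$ coordinates. If $Q(\mathcal A)\subset\Omega$, then
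$$\int_{\mathcal A}\Big|\det\frac{\partial Q}{\partial v_J}\Big|\,\varphi(v)\,dv\le d^j\operatorname{vol}(\Omega). \tag{4}$$
To see this, fix the coordinates outside $J$, bound the density of $v_J$ by one, and apply the area formula.

We also use polynomial approximation. Fix $C_1$ and an interval of radius $R\in[1,n]$. There is a polynomial $\tilde\sigma$ of degree $O(R\lambda)$ such that, on this interval,
$$|\tilde\sigma-\sigma|+|\tilde\sigma'-\sigma'|+|\tilde\sigma''-\sigma''|\le n^{-C_1}. \tag{5}$$
Indeed, Bernstein's theorem (Trefethen, 2013, Theorem 8.2) approximates $\sigma''$ in degree $d$ with error $CR(1+c/R)^{-d}$, and we integrate twice.

## 3 Gradients near a Random MLP

We want to show that $\sum_\mu z_\mu\nabla_{W^{(L)}}f_\mu$ is large for every $z\in\mathbb R^P$ and every $\theta$ near $\theta_0$. It is not enough to show that the bad weights have small Gaussian measure, since a small set can have a large neighborhood. We therefore begin with a bound that is stable under small displacements.

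### 3.1 Displacing an approximate zero set

The following argument is related to degree bounds for tubes around algebraic varieties (Wongkew, 1993; Lotz, 2015) and to quantitative Sard theory (Yomdin and Comte, 2004). We need approximate zeros, and we cannot afford to lose a factor $C^N$.

Let $F:\mathbb R^N\to\mathbb R^{N'}$, with $N'\le N$, and $G:\mathbb R^N\to\mathbb R^N$ be polynomial maps of degree at most $d$. Suppose that
$$1\le m\le N/2,\qquad 0<r\le10^{-4}(m/N)^3/d, \tag{6}$$
and put
$$\mathcal A=\{v:\ |F(v)|\le r\sqrt N,\ \ |G(v)|\le r\sqrt N,\ \ s_{2m}(DF(v))\ge1\}. \tag{7}$$
We bound the Gaussian measure of the image of $\mathcal A$ under $v\mapsto v+G(v)$.

Points of norm greater than $2\sqrt N$ contribute at most $e^{-N/2}\le e^{-m}$. At the other points of the image, $\varphi(v+G(v))\le e^{3rN}\varphi(v)\le e^m\varphi(v)$. Apply the area formula and expand $\det(I+DG)$ in principal minors. These points then contribute at most
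$$e^m\sum_{J\subset[N]}\mathcal I_J,\qquad \mathcal I_J=\int_{\mathcal A}|\det (DG)_{JJ}|\,\varphi\,dv .$$

Let $\omega_j\le(5r\sqrt{N/j})^j$ be the volume of the $j$-dimensional ball of radius $r\sqrt N$, with $\omega_0=1$. By (4), $\mathcal I_J\le d^j\omega_j$ when $|J|=j$. Set $b_j=\binom Nj d^j\omega_j$, so that $b_0=1$ and
$$b_j\le\big(14\,dr(N/j)^{3/2}\big)^j .$$
By (6), $b_j\le e^{-2j}$ for $j\ge m$, and $b_j\le(m/j)^{3j/2}\le e^m$ for $1\le j<m$. In particular, the sets with $|J|\ge m$ contribute at most $2e^{-2m}$ to the sum.

For $j=|J|<m$ we use $F$. Take $v\in\mathcal A$ at which $(DG)_{JJ}$ is invertible, and define $\Gamma:\mathbb R^{J^c}\to\mathbb R^N$ by
$$\Gamma y=\big(-(DG)_{JJ}^{-1}(DG)_{JJ^c}\,y,\ y\big).$$
This map does not decrease norms, and its range has codimension $j$. Hence $s_m(DF\,\Gamma)\ge s_{m+j}(DF)\ge1$. By the Cauchy–Binet formula, the squares of the $m\times m$ minors of $DF\,\Gamma$ sum to at least one, and so do their absolute values. Schur's determinant formula now gives
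$$|\det(DG)_{JJ}|\le\sum_{I,J'}\Big|\det\frac{\partial(G_J,F_I)}{\partial(v_J,v_{J'})}\Big|,$$
where $I\subset[N']$ and $J'\subset J^c$ have size $m$. By (4) and (6),
$$\mathcal I_J\le d^j\omega_j\binom Nm^2d^m\omega_m\le d^j\omega_j\big(37\,dr(N/m)^{5/2}\big)^m\le d^j\omega_j\,e^{-4m}.$$
These sets contribute at most $me^me^{-4m}\le e^{-2m}$ to the sum. We have proved the following.

**Proposition 3.** *Under (6), the probability that a standard Gaussian vector in $\mathbb R^N$ equals $v+G(v)$ for some $v$ in the set (7) is at most $4e^{-m}$.*

### 3.2 The initial network and the preactivations

Split $[n]$ into halves $H_1,H_2$, and write $p_H$ for the restriction of a vector $p$ to a half $H$. Put $k_0=\lceil n/\lambda^2\rceil$ and $k_*=4^{2L}k_0$. The next two statements are proved in Appendices A and B.

**Proposition 4.** *With high probability the following hold.*

1. *At $\theta_0$, we have $\|\theta_0\|\le3$ and $\|a\|_\infty\le\lambda$. For all $\mu$, $|x_\mu|\le C$ and $|f_\mu|\le C\sqrt\lambda$.*
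2. *At $\theta_0$, each of the families $p_\mu=(x_\mu)_{H_1}$, $p_\mu=u_\mu^{(l)}$ and $p_\mu=g_\mu$ satisfies $|\sum_\mu z_\mu p_\mu|\ge c|z|$ for all $z$ with at most $k_*$ nonzero entries.*
3. *There are constants $\kappa,\rho_0>0$ with the following property. Call neuron $i$ of layer $l$ active on $\mu$ if $|\sigma'(h^{(l)}_{\mu i})|\ge\kappa$ and $|\sigma''(h^{(l)}_{\mu i})|\ge\kappa$. For all $\theta\in\mathbb B(\rho_0)$, $l$ and $\mu$, at least $3n/4$ neurons of layer $l$ are active on $\mu$.*

Single preactivations can move by nearly $\sqrt n$ inside the balls we consider. The next statement will nevertheless let us use polynomials of polylogarithmic degree.

**Proposition 5.** *Let $B\ge\lambda$ be a fixed power of $\lambda$. There is a deterministic set $\mathcal H$ of at most $\exp(Cn^2\lambda^2/B^2)$ arrays such that, with high probability, every $\theta$ with $\|\theta\|\le4$ has some $\bar h\in\mathcal H$ with*
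$$\max_{l,\mu,i}|h^{(l)}_{\mu i}(\theta)-\bar h^{(l)}_{\mu i}|\le2B .$$

### 3.3 Many large singular values

Let $\psi_l=\sigma$ for $l<L$ and $\psi_L=\sigma'$. For $z\in\mathbb R^P$, define
$$M_{2l}(z)=\sum_\mu z_\mu\,(u^{(l)}_\mu)_{H_2}\,(u^{(l)}_\mu)_{H_1}^{T}\qquad(0\le l<L),$$
$$M_{2l-1}(z)=n^{-1/2}\sum_\mu z_\mu\,\psi_l(h^{(l)}_\mu)_{H_1}\,(u^{(l-1)}_\mu)^{T}\qquad(1\le l\le L).$$
The first matrix $M_0$ involves only the inputs. By (2), the last matrix $M_{2L-1}$ consists of half of the rows of the gradient, without the factors $a_i$.

Each matrix appears in the derivative of the next. For a suitable layer $l$ and half $H$, the rows of $M_{j+1}(z)$ are
$$n^{-1/2}\sum_\mu z_\mu\psi_l(h^{(l)}_{\mu i})\,q_\mu,\qquad i\in H,$$
where the vectors $q_\mu$ do not depend on $(W^{(l)}_i)_{i\in H}$. Among these weights, row $i$ depends only on $W_i^{(l)}$. Its derivative is
$$n^{-1/2}\sum_\mu z^i_\mu\,q_\mu(u_\mu^{(l-1)})^T,\qquad z^i_\mu=z_\mu\psi_l'(h^{(l)}_{\mu i}), \tag{8}$$
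and this contains $n^{-1/2}M_j(z^i)$ as a submatrix.

Put
$$\varepsilon_0=\lambda^{-4},\qquad \varepsilon_{j+1}=\varepsilon_j^{2L+8},\qquad \delta=\varepsilon_{2L-1}^4, \tag{9}$$
and assume $P\le\delta n^2$. Call a pair $(S,z)$, with $S\subset[P]$, *$j$-admissible* if
$$|S|\ge4^jk_0,\qquad |z_\mu|\ge1\ \text{ for }\mu\in S,\qquad \|z\|_\infty\le n^{2L+2-j}.$$
Let $\mathcal E_j$ be the event that
$$s_{\lceil\varepsilon_jn\rceil}(M_j(z))\ge\varepsilon_j\sqrt{|S|/n}\quad\text{for all }\theta\in\mathbb B(\varepsilon_j)\text{ and all $j$-admissible }(S,z). \tag{10}$$
We show by induction that each $\mathcal E_j$ holds with high probability.

**Reduction to a finite list.** Suppose $\mathcal E_j$ fails at $\theta^*$, and $\|\theta_0\|\le3$ and $|x_\mu|\le C$. Projecting away the top right singular vectors gives an orthogonal projection $\Pi$ of corank at most $\varepsilon_jn$ with $|M_j(z)\Pi|\le\varepsilon_j\sqrt{|S|}$. Round $z$ to the grid $n^{-10}\mathbb Z^P$, which preserves admissibility. Replace $\Pi$ by a point of an $n^{-2L-10}$-net, in operator norm, of such projections. Since $|M_j(z)|\le CP\|z\|_\infty$ and $\varepsilon_j\sqrt{|S|}\ge1$, we still have
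$$|M_j(z)\Pi|\le2\varepsilon_j\sqrt{|S|}\quad\text{at }\theta^*. \tag{11}$$
The triple $(S,z,\Pi)$ now belongs to a deterministic list of length at most
$$\exp\big(C(P+\varepsilon_jn^2)\lambda\big)\le\exp(C\varepsilon_jn^2\lambda). \tag{12}$$

The case $j=0$ is a Gaussian computation, given in Appendix C. For the induction step, write $\varepsilon=\varepsilon_j$ and $\varepsilon'=\varepsilon_{j+1}$, and set
$$N=Ln^2,\qquad m=\lfloor\varepsilon n^2/32\rfloor,\qquad r=\varepsilon'/\varepsilon^3,\qquad B=1/\varepsilon,\qquad R=\varepsilon/11 .$$

**Local coordinates.** The matrices $M_j$ involve only the hidden weights $W\in\mathbb R^N$. Write their initial value as $W_0=W^\circ+R\,\Xi$, where $\Xi$ is standard Gaussian and $W^\circ$ is an independent Gaussian with variance $1-R^2$. We use coordinates $v$ defined by $W=W^\circ+Rv$.

Let $\mathcal G$ be the event that $\mathcal E_j$ and the conclusions of Propositions 4 and 5 hold, and that $\|\Xi\|\le3$. It has high probability. Suppose that $\mathcal G$ holds and $\mathcal E_{j+1}$ fails. Take $\theta^*\in\mathbb B(\varepsilon')$ and $(S,z,\Pi)$ as in (11) at level $j+1$, and take $\bar h\in\mathcal H$ for $\theta^*$. Let $v^*$ be the coordinates of $\theta^*$, and define
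$$F(v)=\Lambda\,M_{j+1}(z)\Pi,\qquad \Lambda=\frac{4n}{\kappa\varepsilon R\sqrt{|S|}} .$$
Then
$$|F(v^*)|\le Cn\varepsilon'/\varepsilon^2=o(r\sqrt N),\qquad |v^*-\Xi|\le\sqrt N\,\varepsilon'/R=o(r\sqrt N). \tag{13}$$

**A polynomial network.** At each triple $(l,\mu,i)$, replace $\sigma$ by a polynomial satisfying (5) on the interval of radius $6B$ around $\bar h^{(l)}_{\mu i}$. Its degree is at most $CB\lambda\le\varepsilon^{-2}/2$. Let $\tilde h$ and $\tilde F$ be the resulting versions of $h$ and $F$. They are polynomials in $v$ of degree at most $2\varepsilon^{-2L}$.

Suppose that $\|W\|\le4$, and that either $|h-\bar h|\le2B$ entrywise or $|\tilde h-\bar h|\le6B$ entrywise. Induction over the layers then shows that all polynomials are evaluated inside their intervals, and that $|\tilde h_\mu^{(l)}-h_\mu^{(l)}|\le Cn^{1/2-C_1}$. All coefficients in $F$ are polynomially bounded in $n$. We may therefore fix $C_1$ so large that, at such points, $\tilde F$ and its derivative in $(v^{(l)}_i)_{i\in H}$ differ from those of $F$ by at most one in norm.

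**A contact point.** We now move $v^*$ to a point from which $\Xi$ can be recovered by a polynomial map. The device is borrowed from the Alexandrov–Bakelman–Pucci method (Caffarelli and Cabré, 1995). With $p=\lceil4\lambda\rceil$, define
$$\Psi(v)=\frac{|\tilde F(v)|^2}{r^2N}+\sum_l\operatorname{tr}\Big[\Big(\frac{(v^{(l)})^Tv^{(l)}}{64n}\Big)^p\Big]+\sum_{l,\mu,i}\Big(\frac{\tilde h^{(l)}_{\mu i}(v)-\bar h^{(l)}_{\mu i}}{6B}\Big)^{2p}.$$
This is a nonnegative polynomial of degree at most $d=\lfloor\varepsilon^{-2L-1}\rfloor$.

At $v^*$ we have $\|v^*\|\le4$ and $|\tilde h-\bar h|\le3B$. Each eigenvalue of the matrices in the second term, and each summand in the third, is therefore at most $4^{-p}\le n^{-5}$. Together with (13), this shows that
$$\Psi(v)+\frac{|v-\Xi|^2}{r^2N}$$
is less than one at $v^*$. This function is coercive, so it has a global minimizer $v$. All its terms are less than one there, which gives
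$$|\tilde F(v)|\le r\sqrt N,\qquad |v-\Xi|\le r\sqrt N,\qquad \|v\|\le8,\qquad |\tilde h(v)-\bar h|\le6B. \tag{14}$$
The first-order condition reads
$$\Xi=v+G(v),\qquad G=\tfrac12r^2N\,\nabla\Psi. \tag{15}$$

**The rank at the contact point.** By (14), the weights at $v$ satisfy $\|W-W_0\|\le11R=\varepsilon$. Both $\mathcal E_j$ and Proposition 4(3) thus apply there.

Every $\mu\in S$ has at least $n/4$ active neurons among the $n/2$ neurons of $H$. Counting pairs, at least $n/8$ neurons $i\in H$ are active on a set $S_i\subset S$ with $|S_i|\ge|S|/4$. For each of them, $(S_i,z^i/\kappa)$ is $j$-admissible. By (10), the matrix (8) has at least $\varepsilon n$ singular values of size at least $\kappa\varepsilon\sqrt{|S|}/(2n)$. At least $\varepsilon n/2$ such singular values remain after multiplication by $\Pi$.

The derivative of $F$ in $(v_i^{(l)})_{i\in H}$ is block diagonal, and its blocks are these matrices multiplied by $\Lambda R$. It therefore has at least $\varepsilon n^2/16\ge2m$ singular values of size at least $2$. Hence $s_{2m}(D\tilde F(v))\ge1$.

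**The union bound.** By (14) and (15), $\Xi=v+G(v)$ for a point $v$ of the set (7) built from $\tilde F$ and $G$. Condition (6) holds, because $r=\varepsilon^{2L+5}$ and $(m/N)^3/d\ge c\,\varepsilon^{2L+4}$.

The maps $\tilde F$ and $G$ are determined by the inputs, $W^\circ$ and $(S,z,\Pi,\bar h)$. They do not otherwise depend on $\Xi$. Condition on the inputs and $W^\circ$, and apply Proposition 3 to each choice of $(S,z,\Pi,\bar h)$. By (12) and Proposition 5,
$$\mathbb P(\mathcal G\setminus\mathcal E_{j+1})\le4\exp\big(C\varepsilon'n^2\lambda+C\varepsilon^2n^2\lambda^2-m\big).$$
This tends to zero since $\varepsilon\le\lambda^{-4}$, and the induction is complete.

**Proposition 6.** *If $P\le\delta n^2$, then (10) holds with high probability for every $0\le j\le2L-1$.*

### 3.4 The gradient bound

Fix $\theta\in\mathbb B(\delta)$ and $z\ne0$, and write $\mathcal D(z)=\sum_\mu z_\mu\nabla_{W^{(L)}}f_\mu$. Split $z=z'+z''$, where $z'$ holds the $k_*$ entries of largest absolute value.

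At $\theta_0$ we have $\mathcal D(z')=U_1\operatorname{diag}(z')U_2^T$, where $U_1$ and $U_2$ have the corresponding $k_*$ vectors $g_\mu$ and $u_\mu^{(L-1)}$ as columns. Both have bounded left inverses by Proposition 4(2), so $\|\mathcal D(z')\|_*\ge c\|z'\|_1$. By (1), moving to $\theta$ changes each rank-one term by at most $C\lambda\delta$ in nuclear norm, so this bound persists. Also $\|\mathcal D(z'')\|_*\le C\|z''\|_1$. Thus $\|\mathcal D(z)\|_*\ge c\|z\|_1$ if $\|z''\|_1\le c_1\|z\|_1$, for a small constant $c_1$.

Suppose instead that $\|z''\|_1>c_1\|z\|_1$. Since $\sum_{k\le P}1/k\le C\lambda$, there is $k>k_*$ for which the $k$th largest absolute entry $b$ of $z$ satisfies $kb\ge c\|z\|_1/\lambda$. Let $S$ index the $k$ largest entries. Then $(S,z/b)$ is $(2L-1)$-admissible.

Put $\varepsilon=\varepsilon_{2L-1}$. With high probability, at most $\varepsilon n/4$ entries of the initial $a$ are smaller than $\varepsilon/10$ in absolute value. Since $a$ moves by at most $\delta\sqrt n$, at most $\varepsilon n/2$ of its entries at $\theta$ are smaller than $\varepsilon/20$. Delete those rows. By (2) and (10), $\mathcal D(z)$ has at least $\varepsilon n/2$ singular values of size at least $c\varepsilon^2b\sqrt{k/n}$. Therefore
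$$\|\mathcal D(z)\|_*\ge c\,\varepsilon^3b\sqrt{nk}\ge\frac{c\,\varepsilon^3}{\lambda}\sqrt{\frac nP}\,\|z\|_1 .$$
The two cases together give our main estimate.

**Theorem 7.** *Assume Hypotheses 1 and 2. Let $\delta=(\log n)^{-A}$ with $A=16(2L+8)^{2L-1}$, and let $P\le\delta n^2$. With high probability,*
$$\Big\|\sum_\mu z_\mu\nabla_{W^{(L)}}f_\mu(\theta)\Big\|_*\ge\delta\sqrt{\frac nP}\,\|z\|_1\qquad\text{for all }\theta\in\mathbb B(\delta),\ z\in\mathbb R^P. \tag{16}$$

Write $\gamma=\delta n/\sqrt P$. By duality, (16) says that some direction of unit norm $\|\cdot\|$ decreases $\sum_\mu z_\mu f_\mu$ at rate at least $\gamma$.

Now let $P\le\delta^6n^2$, $y\in[-1,1]^P$ and $q=\log P$. Minimize $\|f(\theta)-y\|_q+\frac\gamma2\|\theta-\theta_0\|$ over $\mathbb B(\delta)$. Comparison with $\theta_0$ places a minimizer within distance $C\sqrt\lambda/\gamma<\delta$ of $\theta_0$. If its residual were nonzero, the gradient $z$ of $\|\cdot\|_q$ there would satisfy $\|z\|_1\ge1$, and the direction above would decrease the objective. This proves the second assertion below. The first is immediate from (16).

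**Corollary 8.** *If $P\le\delta^6n^2$, then with high probability the following hold. For any convex differentiable losses $E_\mu$, every stationary point of $E$ in $\mathbb B(\delta)$ is a global minimum. Every $y\in[-1,1]^P$ is interpolated exactly by some $\theta\in\mathbb B(\delta^{-2}\sqrt P/n)$.*

## 4 Kernels of Trained MLPs

### 4.1 Fitting the data

We consider four losses. The exponential loss $e^{-y_\mu f}$ and the logistic loss $\log(1+e^{-y_\mu f})$ have $y_\mu=\pm1$. The cosh loss $\cosh(f-y_\mu)-1$ and the square loss $\frac12(f-y_\mu)^2$ have $|y_\mu|\le1$. All four satisfy $|E_\mu'|,|E_\mu''|\le1+E_\mu$. Given Theorem 7, the argument is the usual one for steepest descent under a margin condition (compare Gunasekar et al., 2018).

Let $\delta^{-2}\sqrt P/n\le\rho\le\delta$, and run (3) for $T=\lfloor\rho/\eta\rfloor$ steps. All iterates lie in $\mathbb B(\rho)$, where the first two derivatives of each $f_\mu$ are bounded by $n^C$. Proposition 4(1) gives $E(\theta_0)\le n^3-1$.

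Suppose that $E(\theta_s)\le n^3$ for $s\le t$, and that $\eta$ is a sufficiently small negative power of $n$. During one step, $1+E_\mu$ changes by at most a constant factor, so $\nabla E$ changes by at most $\eta n^C$ in nuclear norm. The sum in (3), divided by the sum of its weights, is therefore within $\eta n^C$ of the current gradient. Its polar factor $O^{(l)}$ then satisfies
$$\langle\nabla_{W^{(l)}}E,O^{(l)}\rangle\ge\|\nabla_{W^{(l)}}E\|_*-\eta n^C .$$
Apply Taylor's formula, discard the nuclear norms for $l\neq L$, and use (16). For a constant $C_2$ we get
$$E(\theta_{t+1})\le E(\theta_t)-\eta\gamma\sum_\mu|E_\mu'(f_\mu(\theta_t))|+\eta^2n^{C_2}. \tag{17}$$
If $\eta\le n^{-C_2}$, the error terms sum to at most one. By induction, $E(\theta_t)\le n^3$ and (17) hold for all $t<T$.

The exponential and cosh losses satisfy $|E_\mu'|\ge E_\mu$. Since $\gamma\ge1$ and $\gamma\eta T\ge\gamma\rho/2\ge1/(2\delta)$, (17) gives
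$$E(\theta_T)\le n^3e^{-1/(2\delta)}+\eta n^{C_2}.$$

For the square and logistic losses, $E(\theta_0)\le CP\lambda$. Summing (17) gives
$$\min_{t<T}\frac1P\sum_\mu|E_\mu'(f_\mu(\theta_t))|\le\frac{C\lambda}{\gamma\rho}.$$
Here $|E'_\mu|=|f_\mu-y_\mu|$ for the square loss. For the logistic loss, $|E'_\mu|\ge1/2$ at every misclassified point. Since $C\lambda\le1/(2\delta)$, we obtain the following.

**Theorem 9.** *Assume Hypotheses 1 and 2, and let $P\le\delta^6n^2$, with $\delta$ as in Theorem 7. There is a constant $C_*$ with the following property. Fix $\nu\ge1$, take $\eta\le n^{-C_*-\nu}$ and*
$$\delta^{-2}\sqrt P/n\le\rho\le\delta,$$
*and run spectral descent on all layers for $T=\lfloor\rho/\eta\rfloor$ steps. Then $\|\theta_t-\theta_0\|\le\rho$ for all $t\le T$. With high probability, simultaneously for all labels:*

1. *For the exponential and cosh losses, $E(\theta_T)\le n^{-\nu}$. In particular, every point is classified correctly in the first case, and $\max_\mu|f_\mu-y_\mu|\le2n^{-\nu/2}$ in the second.*
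2. *For the square loss, some iterate has mean absolute error at most $\delta^{-2}\sqrt P/(n\rho)$. For the logistic loss, some iterate misclassifies at most this fraction of the points.*

With $\eta=n^{-C_*-\nu}$, the number of steps is polynomial in $n$. The bound in the second part tends to zero when, for example, $\rho=\delta$ and $P\le\delta^7n^2$.

### 4.2 Invariance and the ergodic hypothesis

Write $K_t^{(l)}$ for the layer-wise kernel at $\theta_t$. Since $\sigma$ is Lipschitz and $\|\theta_t-\theta_0\|\le\rho$, the Cauchy–Schwarz inequality gives
$$\sup_{|x|,|x'|\le1}|K^{(l)}_t(x,x')-K^{(l)}_0(x,x')|\le C\rho(1+\|\theta_0\|).$$
The right side has expectation $O(\rho)$. Moreover, $K_0^{(l)}(x,x')$ is an average of $n$ IID terms of bounded variance. Weyl's inequality controls the singular values. This yields the following.

**Proposition 10.** *In Theorem 9, let $1\le l\le L$.*

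1. *With high probability, $|K_t^{(l)}-K_0^{(l)}|\le C\rho$ for all $t\le T$ and all pairs of inputs in the unit ball. By (1), the same holds for the full kernels $u^{(l)}(x)\cdot u^{(l)}(x')$.*
2. *For deterministic $x,x'$ in the unit ball,*
$$\mathbb E\max_{t\le T}|K^{(l)}_t(x,x')-K_\sigma(x,x')|\le C(\rho+n^{-1/2}).$$
*Hence a single trained network and the ensemble have the same limiting kernel.*
3. *Every singular value of $W^{(l)}_t/\sqrt n$ is within $\rho$ of its initial value. The singular values therefore keep the quarter-circle law on $[0,2]$, with no outliers.*

Invariance by itself follows from the length of the run. The substance of Theorem 9 is that so short a run fits a training set nearly as large as the number of parameters.

## 5 Comparisons

### 5.1 The number of parameters

By (1), the outputs are $C\sqrt n$-Lipschitz on $\{\|\theta\|\le4\}$. This set has an $n^{-1}$-net of size $\exp(Cn^2\lambda)$. It can therefore realize at most $\exp(Cn^2\lambda)$ label vectors $y\in\{\pm1\}^P$ with $\min_\mu y_\mu f_\mu\ge1/2$. Realizing all $2^P$ of them requires $P\le Cn^2\log n$. The range of $P$ in Corollary 8 and Theorem 9 is thus optimal up to a power of $\log n$, whatever the optimizer.

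### 5.2 Gradient flow

The choice of optimizer matters. Let $\sigma$ be odd, let $\bar x_\mu=0$, and let the labels be independent uniform signs. Consider $\dot\theta=-\nabla E$ for the square loss. All estimates below hold with high probability.

Given $\theta_0$ and a unit vector $e$, the variable $\sqrt n\,e\cdot u^{(l)}_\mu$ is an odd $C$-Lipschitz function of $\xi_\mu$. It is therefore centered and sub-Gaussian. Bernstein's inequality and a net of the sphere give, at $\theta_0$,
$$\Big\|\sum_\mu u^{(l)}_\mu(u_\mu^{(l)})^T\Big\|_{\rm op}\le CP/n. \tag{18}$$
For $l=L$ this matrix has trace between $cP$ and $CP$, by Proposition 4. Chebyshev's inequality, applied in $a$ and then in $y$, gives $E(\theta_0)\le CP$ and $\sum_\mu(f_\mu-y_\mu)f_\mu\ge cP$ at $\theta_0$.

Let $t\le t_0=\zeta n/P$, with $\zeta$ a small constant. The energy identity gives $|\theta_t-\theta_0|^2\le tE(\theta_0)\le C\zeta n$. Changing the layers one at a time, starting from the top,
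$$|f_\mu(\theta_t)-f_\mu(\theta_0)|\le C\sum_{l=1}^{L+1}\big|(W_t^{(l)}-W_0^{(l)})\,u_\mu^{(l-1)}(\theta_0)\big| .$$
By (18), the sum over $\mu$ of the squares is at most $C\zeta P$. For small $\zeta$ it follows that, on $[0,t_0]$,
$$\frac d{dt}|a|^2=-2\sum_\mu(f_\mu-y_\mu)f_\mu\le-cP .$$
So $|a|^2$ falls by at least $c\zeta n$.

**Proposition 11.** *In this setting, for every $n\le P\le n^2$, gradient flow satisfies $\|\theta_{t_0}-\theta_0\|\ge c$ with high probability.*

For these data, gradient flow leaves every ball of vanishing radius as soon as $P\ge n$. Spectral descent fits the same data inside such a ball up to $P=n^2/\mathrm{polylog}\,n$.

## 6 Discussion and Conclusion

We showed that a randomly initialized deep MLP of nearly minimal size is surrounded by a ball on which the gradients of the outputs are quantitatively independent. The ball contains an interpolator for every bounded labeling, and it contains no spurious stationary points. Spectral descent fits the data without leaving it, so the trained network keeps the layer-wise kernels and weight spectra of an IID network.

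The results are asymptotic. The exponent $A$ is very large, and the step size is polynomially small. The input dimension equals the width, and the inputs contain Gaussian noise. Analyticity enters through (5), and we do not know how to replace that step for ReLU. For the square and logistic losses, our argument leaves open the possibility that a few residuals become large while the others are fitted.

The corresponding convergence question for gradient descent and Adam remains open. Proposition 11 shows that a proof for gradient flow must follow the weights over a constant relative distance. It does not show that the layer-wise kernels change on typical inputs, and it would be interesting to know whether they do.

## Supplementary Material

### A. Proof of Proposition 4

**Part 1.** The bounds on $\theta_0$, $a$ and $x_\mu$ are standard Gaussian tail estimates. Given the inputs and hidden weights, $f_\mu$ is centered Gaussian with variance $|u_\mu^{(L)}|^2\le C$. A union bound over $P\le n^2$ points gives the last claim.

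**Part 2.** We use the small-ball method (Koltchinskii and Mendelson, 2015), by induction over the layers. Condition on $(u_\mu^{(l-1)})_\mu$, assumed to have bounded norms and to satisfy the claim with constant $c_0$. Fix a unit vector $z$ whose support $S$ has size at most $k_*$.

For a standard Gaussian row $w$, the covariance of $(w\cdot u^{(l-1)}_\mu)_{\mu\in S}$ is at least $c_0^2I$. This vector therefore has the law of $b+c_0\chi$, where $\chi$ is standard Gaussian and $b$ is an independent centered Gaussian vector with bounded coordinate variances. For $\psi\in\{\sigma,\sigma'\}$, put
$$Y=\sum_{\mu\in S}z_\mu\psi(b_\mu+c_0\chi_\mu).$$

By Markov's inequality, with probability at least $1/2$ the indices with $|b_\mu|\le C$ carry at least half of $\sum z_\mu^2$. The function $s\mapsto\operatorname{Var}\psi(s+c_0\chi_1)$ is continuous and positive, because $\psi$ is not constant. For such $b$, the conditional variance of $Y$ is therefore at least $c$.

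Also, $Y$ is a $C$-Lipschitz function of $\chi$. If $Y'$ is a conditionally independent copy, then $Y-Y'$ has second moment at least $c$ and fourth moment at most $C$. The Paley–Zygmund inequality gives $\mathbb P(|Y-Y'|\ge c)\ge c$, and hence $\mathbb P(|Y|\ge c)\ge c$ with a smaller $c$. The same holds after multiplication by an independent Gaussian $a_i$.

The $n$ rows are independent. So $|\sum z_\mu p_\mu|\ge c$ with probability at least $1-e^{-cn}$, for $p_\mu=u^{(l)}_\mu$ and for $p_\mu=g_\mu$. The $k_*$-sparse unit vectors have an $n^{-1}$-net, taken within each support, of size $\exp(Ck_*\lambda)=e^{o(n)}$. Since $|p_\mu|\le C$, the bound extends from the net to all such vectors.

To start the induction, note that the coordinates of $\sqrt n\sum z_\mu(x_\mu)_{H_1}$ are independent Gaussians of variance $\tau^2$. The same net argument applies to them, and the bound for $x_\mu$ follows.

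**Part 3.** By part 2 and (1), each initial preactivation is conditionally a centered Gaussian with variance in $[c,C]$. The zeros of $\sigma'\sigma''$ are isolated. For small $\kappa$, the probability that $\min(|\sigma'|,|\sigma''|)<2\kappa$ at this preactivation is therefore at most $1/10$. By Hoeffding's inequality, with high probability this occurs for at most $n/8$ neurons, for every $l$ and $\mu$.

Both $\sigma'$ and $\sigma''$ are Lipschitz. By (1), at most $C\rho_0^2n/\kappa^2$ further neurons can be inactive at a point of $\mathbb B(\rho_0)$. This is at most $n/8$ for small $\rho_0$. ∎

### B. Proof of Proposition 5

Fix a deterministic $\theta$ with $\|\theta\|\le4$. The whole array $h=(h^{(l)}_{\mu i})$ is a $C$-Lipschitz function of $(\xi_\mu)_\mu$ in Euclidean norms. A signed sum of $k$ distinct entries of $h-\mathbb Eh$ is thus $C\sqrt k$-Lipschitz. By Gaussian concentration, it exceeds $kB$ with probability at most $e^{-ckB^2}$.

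There are at most $(2LPn)^k$ choices of entries and signs, and $B\ge\lambda$. Hence, with a smaller $c$,
$$\mathbb P\big(\text{at least $k$ entries of }|h-\mathbb Eh|\text{ exceed }B\big)\le e^{-ckB^2}.$$
Take $k=\lceil C'n^2\lambda/B^2\rceil$ with $C'$ large. A union bound then covers an $n^{-1}$-net of $\{\|\theta\|\le4\}$, which has $\exp(Cn^2\lambda)$ points. By (1), passing from any $\theta$ to the net changes each entry of $h$ by at most one.

The mean $\mathbb Eh^{(l)}_{\mu i}$ depends on $\mu$ only through $\bar x_\mu$, so at most $Ln^{3/2}$ numbers describe all the means. The means and the entries of $h$ are bounded by $C\sqrt n$.

Define $\bar h$ by rounding the means to integers, and then replacing the fewer than $k$ exceptional entries by their own rounded values. This array is within $B+2\le2B$ of $h$. The number of arrays of this form is at most
$$\exp\big(C(n^{3/2}+k)\lambda\big)\le\exp(Cn^2\lambda^2/B^2).\qquad∎$$

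### C. The event $\mathcal E_0$

Condition on $p_\mu=(x_\mu)_{H_1}$, assumed to satisfy Proposition 4(2). Fix a triple $(S,z,\Pi)$ from the list (12). The $n/2$ rows of $\sqrt n\,M_0(z)$ are independent Gaussian vectors with common covariance
$$\Sigma=\tau^2\sum_\mu z_\mu^2\,p_\mu p_\mu^T .$$

Any $k_0$ of the vectors $p_\mu$ form a matrix with $k_0$ singular values at least $c$. Their squared distances to any subspace of dimension at most $k_0/2$ therefore sum to at least $ck_0$. Split $S$ into blocks of size $k_0$, discarding any remainder, and apply this to the span of the top $\lfloor k_0/2\rfloor$ eigenvectors of $\Sigma$. The remaining eigenvalues sum to at least $c|S|$. Hence more than $k_0/2$ eigenvalues of $\Sigma$ are at least $c|S|/n$.

The corank of $\Pi$ is at most $\varepsilon_0n\le k_0/4$. So $\sqrt n\,M_0(z)\Pi$ has $m=\lfloor nk_0/8\rfloor$ independent Gaussian components, in orthonormal directions, each of variance at least $c|S|/n$. Multiplying the maximum of their density by the volume of a ball gives
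$$\mathbb P\big(|M_0(z)\Pi|\le2\varepsilon_0\sqrt{|S|}\big)\le\Big(\frac{C\varepsilon_0n}{\sqrt m}\Big)^m\le(C\lambda^{-3})^m\le e^{-m}.$$
Here $m\ge cn^2/\lambda^2$, while the list has at most $\exp(Cn^2/\lambda^3)$ members. By (11) and a union bound, $\mathcal E_0$ holds with high probability. ∎
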